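\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\K}{\mathbb{K}}
\newcommand{\Kbar}{\overline{\mathbb{K}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\conv}{\ast}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}

\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\title{An Elementary Proof of the Identifiability of\\ Polynomial Group Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Hendi, Persson and Larfors proved that polynomial group convolutional neural networks (PGCNNs) with $L$ layers and activation degree $r\geq 2$ over a finite group $G$ form a neuromanifold of dimension $L(|G|-1)+1$, and that a general such network determines its filters up to translations and scalars. We give short elementary proofs of both statements. The dimension follows by evaluating the differential at one input. The fibers follow from a degree count on the Jacobian determinant of the network with respect to its input. The proofs also make the word ``general'' explicit: it is enough that every filter is invertible.
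\end{abstract}

\tableofcontents

\section{Introduction}

Group convolutions are the standard way to build a symmetry of the data into a neural network \cite{CW16}. When the activation is a power map, the functions that an architecture can compute form a subset of a finite dimensional space of polynomials, called its \emph{neuromanifold}. Two basic questions about an architecture are then algebraic \cite{KTB19}. What is the dimension of the neuromanifold? Which parameters compute the same function?

For polynomial group convolutional neural networks (PGCNNs) over a finite group, both questions were answered by Hendi, Persson and Larfors \cite{HPL26}. They treat two parametrization maps: the network $\Phi$ itself and a lift $\varphi$ of it to tensors. Their proof has four parts. For the two dimensions they eliminate unknowns from the kernel equations of the differentials and show that certain symbolic minors do not vanish. For the fibers of $\varphi$ they use symmetric tensor rank. For the fibers of $\Phi$ they show that an intersection scheme is finite and reduced at a special parameter, and then apply two semicontinuity theorems to a proper family.

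In this paper we replace these four parts by two short inductions. The main idea is to differentiate the network with respect to its \emph{input}. The resulting Jacobian determinant has a factor that comes from the last hidden layer and accounts for more than half of its degree. Two networks that compute the same function therefore have a common factor in their last hidden layers. A common factor forces a common neuron, and equivariance carries this one neuron to all the others.

\paragraph{Our contribution.}
Let $G$ be any finite group, let $L\geq 1$ and $r\geq 2$, and work over any field of characteristic $0$.
\begin{enumerate}
    \item We compute the kernels of the differentials of $\varphi$ and $\Phi$, and hence the dimension $L(|G|-1)+1$ of both images; see Theorem~\ref{thm:dimension}. This recovers \cite[Theorems 4.1 and 4.3]{HPL26}.
    \item We determine the general fibers of $\varphi$ and $\Phi$; see Theorem~\ref{thm:fiber}. This recovers \cite[Theorems 4.7 and 4.9]{HPL26}.
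    \item We obtain both results at \emph{every} tuple of invertible filters, whereas \cite{HPL26} states them for general tuples.
\end{enumerate}
No result of \cite{HPL26} is used. Besides linear algebra and the chain rule, we need only the three textbook facts listed in \S\ref{sec:facts}.

\paragraph{Related works.}
Kileel et al.\ \cite{KTB19} proposed the dimension as a measure of expressivity for fully connected polynomial networks. Dimension and identifiability of these networks were studied further by Finkel et al.\ \cite{FRWY24} and Usevich et al.\ \cite{UBDC25}. As observed in \cite{HPL26}, statements about general weight matrices do not pass to networks with shared weights. Shahverdi et al.\ \cite{SMK25} treated ordinary convolutional networks, and Dahlgren et al.\ \cite{DMK26} treated residual networks by comparing the degree of a layer with that of its skip connection. Graziani \cite{Gra26} found fully connected networks with invertible weight matrices that are not identifiable; see Remark~\ref{rmk:hypotheses}.

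The tools we use have classical precedents. Kayal \cite{Kay11} recovers a sum of powers of independent linear forms by factoring its Hessian determinant, and Huang \cite{Hua23} uses the Jacobian determinant in a similar way for systems with one nonlinear layer. Bounding the number of totally ramified hyperplanes by the degree of the ramification divisor is standard in complex dynamics, where it bounds the number of completely invariant hyperplanes; see Forn{\ae}ss and Sibony \cite{FS94} and the introduction of \cite{AC03}. For $|G|=r=2$, our count amounts to the fact that a pencil spanned by two coprime binary forms of positive degree cannot contain four pairwise non-proportional squares \cite[\S 2]{Rei88}.

The closest work is \cite{HPL26}, which contains the only earlier proof of these theorems that we know. The framework and the general statements are due to its authors. We also keep their scheme of removing the last layer by induction, including the use of the quotient $\mu$ of the two last filters. The recursion \eqref{eq:kernel} for the differential appears in \cite{SMK25} and \cite{HPL26}. What is new here is the way the two inductive steps are proved.

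\paragraph{Notation.}
Throughout, $\K$ is a field of characteristic $0$ with algebraic closure $\Kbar$, and $G$ is a group of order $n$ with identity $e$. The activation degree $r\geq 2$ is fixed. We write $\K[x]$ for the polynomial ring in the $n$ variables $x_g$, $g\in G$. A \emph{form} is a homogeneous polynomial. A condition is \emph{general} if it holds on a nonempty Zariski open set, and the dimension of a set is that of its Zariski closure.

\section{Preliminaries on group algebras and polynomials}

This section fixes the operations on filters and lists the facts that we quote.

\subsection{Filters and their products}

For a commutative ring $S$, the group algebra $S[G]$ consists of the functions $\alpha\colon G\to S$, called \emph{filters}, multiplied by convolution:
\[
(\alpha\conv\beta)(g)=\sum_{h\in G}\alpha(h)\,\beta(h^{-1}g).
\]
We identify $k\in G$ with its indicator function. Thus $e$ is the unit of $S[G]$, and
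\[
(k\conv\alpha)(g)=\alpha(k^{-1}g),\qquad (\alpha\conv k)(g)=\alpha(gk^{-1}).
\]
The \emph{Hadamard product} $\alpha\odot\beta$ is the entrywise product, and $\sigma_j(\alpha)$ is the entrywise $j$th power. The \emph{Kronecker power} of $\tau\in S[G^m]$ is the filter $\tau^{\otimes r}\in S[G^{mr}]$ given by $(u_1,\dots,u_r)\mapsto\tau(u_1)\cdots\tau(u_r)$. We always regard $G$ as the diagonal subgroup of $G^m$, so that $S[G]\subset S[G^m]$. Convolution with $k\in G$ only permutes entries, and hence
\begin{equation}\label{eq:translate}
\sigma_r(k\conv\alpha)=k\conv\sigma_r(\alpha),\quad
\sigma_r(\alpha\conv k)=\sigma_r(\alpha)\conv k,\quad
(\tau\conv k)^{\otimes r}=\tau^{\otimes r}\conv k.
\end{equation}

For $\alpha\in\K[G]$, let $\det(\alpha)$ be the determinant of the linear map $\xi\mapsto\xi\conv\alpha$ on $\K[G]$. It is nonzero exactly when $\alpha$ is invertible in $\K[G]$. We call a tuple $\theta\in\K[G]^L$ \emph{invertible} if all its filters are. Since $\det(e)=1$, this is a general condition.

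\subsection{Standard facts on polynomials}\label{sec:facts}

\begin{itemize}
    \item[(F1)] The ring $\K[x]$ has unique factorization, and the factors of a nonzero form are forms.
    \item[(F2)] Any $n-1$ forms of positive degree in $n$ variables have a common zero in $\Kbar^n\setminus\{0\}$ \cite[Theorem I.7.2]{Har77}.
    \item[(F3)] In characteristic $0$, the dimension of the image of a polynomial map between affine spaces is the rank of its differential at a general point \cite[\S III.10]{Har77}.
\end{itemize}

\section{Polynomial group convolutional neural networks}

We recall the two parametrizations from \cite{HPL26}, and then look at a single network as a map of its input. The \emph{input} $x$ is the filter whose entries are the variables $x_g$. If $p$ is a filter with entries in $\K[x]$, we write $p_g$ for its entry at $g$, and $p(\xi)\in\Kbar[G]$ for its value at a point $\xi\in\Kbar[G]$.

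\subsection{Definition of the parametrization maps}

\begin{definition}[PGCNN and neuromanifold]
Let $\theta=(\theta_1,\dots,\theta_L)\in\K[G]^L$ and $\theta'=(\theta_1,\dots,\theta_{L-1})$. For $L=1$ put $\Phi_\theta=x\conv\theta_1$ and $\varphi_\theta=\theta_1$. For $L\geq 2$ put
\[
\Phi_\theta=\sigma_r(\Phi_{\theta'})\conv\theta_L,\qquad
\varphi_\theta=\varphi_{\theta'}^{\otimes r}\conv\theta_L\in\K[G^{r^{L-1}}].
\]
The filter $\Phi_\theta$, whose entries are forms of degree $r^{L-1}$, is the \emph{PGCNN} with parameters $\theta$. The image of $\Phi\colon\theta\mapsto\Phi_\theta$ is the \emph{neuromanifold} $\mathcal M_\Phi$, and the image of $\varphi\colon\theta\mapsto\varphi_\theta$ is $\mathcal M_\varphi$. Both maps are homogeneous in each filter. Their projectivizations, which are rational maps on $\PP(\K[G])^L$, are denoted by $\tilde\Phi$ and $\tilde\varphi$.
\end{definition}

By \eqref{eq:translate} and associativity, a PGCNN $p$ is \emph{equivariant}: $p(k\conv x)=k\conv p(x)$ for $k\in G$. It is therefore determined by its entry at $e$:
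\begin{equation}\label{eq:equivariance}
p_g(x)=p_e(g^{-1}\conv x)\qquad(g\in G).
\end{equation}
The next lemma collects two formal identities, observed in \cite{HPL26}.

\begin{lemma}\label{lem:formal}
\leavevmode
\begin{enumerate}
    \item There is a linear map $\Lambda$ with $\Phi=\Lambda\circ\varphi$.
    \item Let $\psi_l=\lambda_l\,g_{l-1}^{-1}\conv\theta_l\conv g_l$ for $1\leq l\leq L$, where $\lambda_l\in\K^\times$, $g_l\in G$ and $g_0=e$. Then $\varphi_\psi=\bigl(\prod_l\lambda_l^{r^{L-l}}\bigr)\,\varphi_\theta\conv g_L$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $m\geq 1$ and $\tau\in\K[G^m]$ set
\[
\Lambda(\tau)_g=\sum_{h_1,\dots,h_m\in G}x_{h_1}\cdots x_{h_m}\,\tau(h_1^{-1}g,\dots,h_m^{-1}g).
\]
For $m=1$ this is $x\conv\tau$. We have $\Lambda(\tau^{\otimes r})=\sigma_r(\Lambda(\tau))$, because the sum splits into $r$ equal factors. We also have $\Lambda(\tau\conv\alpha)=\Lambda(\tau)\conv\alpha$ for $\alpha\in G$, and so by linearity for $\alpha\in\K[G]$. The first claim follows by induction on $L$. The second follows by induction on $L$ from the last identity in \eqref{eq:translate}.
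\end{proof}

\subsection{PGCNNs with invertible filters}

For a filter $p$ with entries in $\K[x]$, let
\[
\Delta(p):=\det\bigl(\partial p_g/\partial x_h\bigr)_{g,h\in G}\in\K[x]
\]
be its Jacobian determinant with respect to the input.

\begin{lemma}\label{lem:network}
Let $\theta\in\K[G]^L$.
\begin{enumerate}
    \item If $\theta$ is invertible, then $\Phi_\theta\colon\Kbar[G]\to\Kbar[G]$ is surjective and vanishes only at $0$.
    \item If $L\geq 2$ and $p=\Phi_{\theta'}$, then
    \[
    \Delta(\Phi_\theta)=r^n\det(\theta_L)\,\Delta(p)\prod_{g\in G}p_g^{\,r-1}.
    \]
    \item $\Delta(\Phi_\theta)\neq 0$ if and only if $\theta$ is invertible.
\end{enumerate}
\end{lemma}
\begin{proof}
The two properties in the first claim hold for $\sigma_r$ and for invertible linear maps, and they are preserved by composition. The second claim is the chain rule. The third follows from it by induction, since $\Delta(x\conv\theta_1)=\det(\theta_1)$, and since $\Delta(p)\neq0$ implies that no $p_g$ is zero.
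\end{proof}

\section{Main results on dimension and fibers}

We now prove the two theorems. The proofs are independent of each other, and each handles $\varphi$ and $\Phi$ together.

\subsection{Dimension of \texorpdfstring{$\mathcal M_\varphi$ and $\mathcal M_\Phi$}{the two images}}

We write $J_\theta\varphi$ and $J_\theta\Phi$ for the differentials with respect to the parameters.

\begin{theorem}\label{thm:dimension}
The differentials of $\tilde\varphi$ and $\tilde\Phi$ are injective at every invertible $\theta$, and
\[
\dim\mathcal M_\varphi=\dim\mathcal M_\Phi=L(n-1)+1.
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:kernel} below, $J_\theta\varphi$ and $J_\theta\Phi$ have rank $Ln-(L-1)$ at every invertible $\theta$, so (F3) gives the dimension. At such $\theta$ we have $\Phi_\theta\neq0$ and hence $\varphi_\theta\neq0$, so both rational maps are defined. If $J_\theta\Phi(\dot\theta)=c\,\Phi_\theta$ for a scalar $c$, then $\dot\theta-(0,\dots,0,c\theta_L)\in\ker J_\theta\Phi$, as $\Phi$ is linear in the last filter. By the proposition, $\dot\theta_l\in\K\theta_l$ for all $l$, so $\dot\theta$ represents the zero tangent vector of $\PP(\K[G])^L$. The same argument applies to $\varphi$.
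\end{proof}

\begin{proposition}\label{prop:kernel}
For invertible $\theta$, the vectors
\[
v_l=(0,\dots,0,\theta_l,-r\theta_{l+1},0,\dots,0),\qquad 1\leq l\leq L-1,
\]
with $\theta_l$ in position $l$, form a basis of both $\ker J_\theta\varphi$ and $\ker J_\theta\Phi$.
\end{proposition}
\begin{proof}
The $v_l$ are linearly independent because no filter is zero. By Lemma~\ref{lem:formal}, replacing $(\theta_l,\theta_{l+1})$ by $(t\theta_l,t^{-r}\theta_{l+1})$ does not change $\varphi_\theta$, and so $v_l\in\ker J_\theta\varphi\subset\ker J_\theta\Phi$. We show by induction on $L$ that every $\dot\theta\in\ker J_\theta\Phi$ lies in their span. For $L=1$, the equation $x\conv\dot\theta_1=0$ gives $\dot\theta_1=0$.

For $L\geq 2$ put $p=\Phi_{\theta'}$ and $\dot p=J_{\theta'}\Phi(\dot\theta')$. The equation $J_\theta\Phi(\dot\theta)=0$ reads
\begin{equation}\label{eq:kernel}
r\,\bigl(\sigma_{r-1}(p)\odot\dot p\bigr)\conv\theta_L+\sigma_r(p)\conv\dot\theta_L=0.
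\end{equation}
By Lemma~\ref{lem:network}(1) there is an input $\xi\in\Kbar[G]$ for which $p(\xi)$ is the unit filter $e$. Since $r\geq2$, we have $\sigma_{r-1}(e)=\sigma_r(e)=e$. Evaluating \eqref{eq:kernel} at $\xi$ therefore gives
\[
rc\,\theta_L+\dot\theta_L=0,\qquad\text{where } c=\dot p_e(\xi).
\]
Here $c\in\K$, because $\theta_L\neq0$ and $\dot\theta_L$ have entries in $\K$. After subtracting $c\,v_{L-1}$ from $\dot\theta$, we may assume that $\dot\theta_L=0$. As $\theta_L$ is invertible, \eqref{eq:kernel} now says that $p_g^{\,r-1}\dot p_g=0$ for all $g$. No $p_g$ is zero, so $\dot p=0$, and the induction hypothesis applies to $\dot\theta'$.
\end{proof}

\subsection{General fibers of \texorpdfstring{$\varphi$ and $\Phi$}{the two parametrizations}}

\begin{theorem}\label{thm:fiber}
Let $\theta\in\K[G]^L$ be invertible and let $\psi\in\K[G]^L$ be arbitrary. The following are equivalent.
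\begin{itemize}
    \item[(a)] There are $\lambda_1,\dots,\lambda_L\in\K^\times$ and $g_0,\dots,g_L\in G$ with $g_0=g_L=e$ such that
    \[
    \psi_l=\lambda_l\,g_{l-1}^{-1}\conv\theta_l\conv g_l\qquad(1\leq l\leq L).
    \]
    \item[(b)] $\varphi_\psi=\lambda\varphi_\theta$ for some $\lambda\in\K^\times$.
    \item[(c)] $\Phi_\psi=\lambda\Phi_\theta$ for some $\lambda\in\K^\times$.
\end{itemize}
When they hold, $\lambda=\prod_l\lambda_l^{r^{L-l}}$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:formal} gives (a)$\Rightarrow$(b)$\Rightarrow$(c) and the value of $\lambda$. We prove (c)$\Rightarrow$(a) by induction on $L$. For $L=1$, evaluate at $x=e$.

Let $L\geq 2$. Since $\Delta(\Phi_\psi)=\lambda^n\Delta(\Phi_\theta)$, Lemma~\ref{lem:network}(3) shows that $\psi$ is invertible too. Put $p=\Phi_{\theta'}$ and $q=\Phi_{\psi'}$; their entries are nonzero forms of degree $d=r^{L-2}$. Then (c) becomes
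\begin{equation}\label{eq:mu}
\sigma_r(q)=\sigma_r(p)\conv\mu,\qquad\text{where }\mu:=\lambda\,\theta_L\conv\psi_L^{-1}\neq0.
\end{equation}

\medskip\noindent\textbf{Step 1: some $p_a$ and $q_b$ have a common factor.}
By Lemma~\ref{lem:network}(2), both $\prod_g p_g^{\,r-1}$ and $\prod_g q_g^{\,r-1}$ divide the nonzero form $\Delta(\Phi_\theta)$. Their degrees add up to
\[
2n(r-1)d\;\geq\;nrd\;>\;n(rd-1)=\deg\Delta(\Phi_\theta),
\]
so they are not coprime. Hence an irreducible form $f$ divides $p_a$ and $q_b$ for some $a,b\in G$.

\medskip\noindent\textbf{Step 2: $\mu$ has only one nonzero entry.}
Let $h\in G\setminus\{a\}$. By (F2), the $n-1$ forms $f$ and $p_k$, $k\in G\setminus\{a,h\}$, have a common zero $\xi\neq0$ in $\Kbar[G]$. Then $q_b(\xi)=0$, and $p_k(\xi)=0$ for all $k\neq h$. By Lemma~\ref{lem:network}(1) it follows that $p_h(\xi)\neq0$. The entry of \eqref{eq:mu} at $b$ gives
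\[
0=q_b(\xi)^r=\sum_{k\in G}p_k(\xi)^r\mu(k^{-1}b)=p_h(\xi)^r\mu(h^{-1}b).
\]
Thus $\mu(h^{-1}b)=0$ for all $h\neq a$. In other words, $\mu=c\,g$ with $c\in\K^\times$ and $g=a^{-1}b$.

\medskip\noindent\textbf{Step 3: removing the last layer.}
By the definition of $\mu$,
\[
\psi_L=(\lambda/c)\,g^{-1}\conv\theta_L.
\]
By \eqref{eq:translate} and \eqref{eq:mu}, $\sigma_r(q)=c\,\sigma_r(p\conv g)$. Unique factorization in $\K[x]$ gives $q_e=\kappa\,(p\conv g)_e$ for some $\kappa\in\K^\times$. Both $q$ and $p\conv g$ are PGCNNs, so \eqref{eq:equivariance} gives $q=\kappa\,p\conv g$, that is,
\[
\Phi_{\psi'}=\kappa\,\Phi_{(\theta_1,\dots,\theta_{L-2},\,\theta_{L-1}\conv g)}.
\]
The tuple on the right is invertible. The induction hypothesis yields the formulas in (a) for $\psi_1,\dots,\psi_{L-1}$, with $g_{L-1}=g$.
\end{proof}

\begin{remark}\label{rmk:hypotheses}
Invertibility cannot simply be dropped. If $L=2$ and $\theta_1=\sum_{g\in G}g$, then $\Phi_\theta$ depends on $\theta_2$ only through the sum of its entries. The group structure is needed as well. For fully connected networks of width two with $r=2$ and $L=3$, the identity
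\[
(x_1^2+x_2^2)^2-(x_1^2-x_2^2)^2=(2x_1x_2)^2
\]
leads to inequivalent tuples of invertible weight matrices that compute the same function \cite[\S 3]{Gra26}. Their last hidden layers share one neuron, as Steps 1 and 2 predict, but not the other.
\end{remark}

\begin{remark}
The proof in \cite{HPL26} rests on their Proposition 4.8: for a general PGCNN $p$, the only $r$th powers in the span of the $p_g^{\,r}$ are multiples of a single $p_g^{\,r}$. We do not need this statement, and it can fail at invertible parameters. Take $G=\{e,s\}$, $\K=\C$, $r=2$ and $p=\Phi_{(e,\,e+is)}$. Then
\[
p_e^2+p_s^2=(x_e^2+ix_s^2)^2+(ix_e^2+x_s^2)^2=4i\,(x_ex_s)^2
\]
is a further square. Theorem~\ref{thm:fiber} nevertheless applies to $(e,\,e+is,\,\theta_3)$ for every invertible $\theta_3$.
\end{remark}

\section{Conclusion and Outlook}

The dimension and the general fibers of a PGCNN can both be read off from the network as a map of its input. When the filters are invertible, this map is surjective over $\Kbar$, which determines the kernel of the differential. It also vanishes only at the origin and has a nonzero Jacobian determinant, which together with equivariance determines the fibers.

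It follows that every critical point of $\varphi$ or $\Phi$, and every parameter whose fiber is larger than its orbit under translations and rescalings, lies on the hypersurface $\prod_l\det(\theta_l)=0$. On this hypersurface $\Delta(\Phi_\theta)$ vanishes identically, and our argument gives no information. Deciding which of its points are critical or non-identifiable would be a natural next step towards the singular locus of $\mathcal M_\Phi$, whose study is proposed in \cite{HPL26}.

\end{document}
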